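\documentclass[11pt]{article}
\usepackage[hmargin=2.4cm,vmargin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Identification and the Value of Labels in Nonparametric Mixture Regression with Cluster-Specific Nonlinear Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study considers finite mixtures of regressions in which the membership probabilities, the component distributions and the number of clusters are unknown. Each cluster depends on $p$ continuous covariates through its own unknown nonlinear index of dimension $q<p$, and one response is observed per subject. We assume that the model is smooth, that the membership probabilities are positive, that the clusters have distinct index spaces, and that finitely many index derivatives of the component densities are linearly independent. The minimal number of clusters and the index spaces are then identified. Locally, the only remaining ambiguity is an exchange of mass between clusters that solves an explicit linear equation. For generic membership probabilities there is no exchange. Suppose there is none, and that the densities are sufficiently smooth and bounded away from zero on a bounded domain. Then the Bayes error is attained asymptotically without labels, and smooth cluster-specific functionals supported on regular covariate values are estimable at the $\sqrt n$ rate. If also no two clusters share an index direction, as is automatic for $q=1$, the regular values form a dense open set. On its compact subsets, the $L^2$ distance between labeled distributions is at most a constant times the distance between the unlabeled distributions, and the local minimax rates with and without labels coincide.
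\end{abstract}

\section{Introduction}

Data on house prices, exercise heart rates and CD4 counts often appear to come from several subpopulations, each with its own relationship between the response and the covariates \citep{TC25}. The analyst wants to know how many clusters there are, which combinations of covariates act in each, and where each subject belongs. With recorded labels these would be standard problems of smoothing and dimension reduction. We ask how much is lost when the labels are missing and no parametric form is assumed.

\citet{TC25} proposed the clusterwise index distribution (CID) model for such data. Its clusters share an unknown conditional distribution and have their own linear single indices, and membership is described by sufficient dimension reduction (SDR; \citealp{Li91}). Their aim is an unsupervised method that performs like a supervised one. Their oracle theorem, like that of \citet{MH17} for pairwise fusion, concerns a local minimizer near the true subject coefficients, and hence near the true labels. As \citet{TFCL26} note, such a theorem does not give recovery of the labels when clusters overlap. It leaves open whether the observed distribution determines the clusters, and how accurately. The single index is also chosen in part to avoid the problem of identifying cluster-specific dimension reduction subspaces.

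We address these questions in the larger model
\begin{align}
f(y|x)=\sum_{\ell=1}^k\pi_\ell(x)\,G_\ell\big(y,m_\ell(x)\big),\qquad m_\ell:\R^p\to\R^q,\quad 1\le q<p, \label{model}
\end{align}
in which $k$, the membership probabilities $\pi_\ell$, the density families $G_\ell$ and the indices $m_\ell$ are all unknown. Each cluster ignores some direction of the covariate space, which is unknown and may vary with $x$. The restriction $q<p$ cannot be removed, since for $q=p$ one cluster fits every distribution.

Known routes to nonparametric identification of mixtures include conditionally independent repeated measurements \citep{HZ03,AMR09} and separation of the components \citep{ADXR20}. A known covariate that shifts only the weights gives partial identification \citep{HKS14}. In regression, \citet{HLW13} and \citet{XY20} allow nonparametric weights and means but use normal components, while \citet{HY12} and \citet{MWXY21} allow unknown errors around linear regressions. The closest general results are those of \citet{KL18}, who treat nonparametric regression functions, include a model with unrestricted covariate-dependent weights, and construct an estimator with a polynomial rate. Their argument, like that of \citet{AY23}, uses additive errors, so that covariates only shift each component. Model \eqref{model} has no such structure.

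Rates of estimation require an inverse inequality, which bounds the error in the components by the error in the mixture. Such inequalities are available for known kernels \citep{Chen95,HK18,DDN25}, and for nonparametric hidden Markov models, where consecutive observations act as repeated measurements \citep{DGL16}. We know of none for a regression mixture with a single response whose weights, component families and indices are all unknown.

Our results assume smoothness, positive weights, distinct index spaces, and linear independence of finitely many derivatives of the true components. Competing representations need only be smooth. There are three main findings.
\begin{enumerate}
\item For every $q<p$, the minimal number of clusters and the index spaces are identified, and we describe all equivalent representations locally on a dense open set. They differ by \emph{exchanges}, which are solutions of $\sum_\ell\pi_\ell(x)h_\ell(m_\ell(x))=0$. Generic weights admit no exchange, and then the whole model is identified.
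\item Suppose that no two clusters share an index direction, and that the densities are sufficiently smooth and bounded away from zero on a bounded domain. Then either identification fails on some open set of covariate values, or the labeled distribution is a Lipschitz function of the unlabeled one, on compact subsets of a dense open set. In the second case labels do not improve the local minimax rate on those subsets, either in \eqref{model} or in the CID model with SDR-based membership.
\item For every $q<p$, under the same conditions on the densities, a penalized likelihood selects $k$ consistently. In the absence of exchanges the plug-in clustering rule attains the Bayes error in the limit, and smooth functionals supported on the regular points of Section \ref{sec:exch} are $\sqrt n$-estimable. For generic weights the regular points are dense.
\end{enumerate}

The required smoothness grows with $k$, and the estimators are not designed for fast computation. Clusters with parallel indices are excluded, and this includes the simulation designs of \citet{TC25}. Some exclusion is necessary, since parallel single indices with constant weights are exactly a one-cluster model.

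Several tools come from elsewhere. Exchanges are weighted versions of the abelian relations of web geometry, where counting leading Taylor terms is a classical method \citep{PP15}. Bounding the number of components by a rank is familiar from multivariate mixtures \citep{KS14}; here $k$ appears as the growth rate of a rank. That averaging over one index smooths functions of another is familiar from additive models \citep{BF85}.

Section \ref{sec:model} sets out the model. Section \ref{sec:id} gives the identification results and the inverse inequality, Section \ref{sec:est} treats estimation, and Section \ref{sec:disc} discusses what remains open. The formal assumptions and all proofs are in the Appendix.

\section{Modeling Clusters with Nonlinear Indices}\label{sec:model}

Let $X$ have a positive density $f_X$ on a connected open set $\X\subset\R^p$, let $Y$ take values in $\Y$, and let $C\in\{1,\dots,k\}$, $k\ge2$, be the latent label. Densities of $Y$ are taken with respect to a probability measure $\nu$ and regarded as elements of $\HH=L^2(\nu)$, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. The norm of $L^2(\X;\HH)$ is $\|\cdot\|$. The dimension $q<p$ is fixed.

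\subsection{Clusterwise Nonlinear Index Model}

Write $g_\ell(x)\in\HH$ for the density of $Y$ given $X=x$ and $C=\ell$. Under \eqref{model}, the differential $dg_\ell(x):\R^p\to\HH$ has rank at most $q$. We take this as the definition of the model, because it does not depend on how the index is parameterized. Let $r$ be the integer fixed in Appendix \ref{app:not}, which depends only on $(k,p,q)$. Let $\Theta_j$ consist of all $\theta=(\pi_\ell,g_\ell)_{\ell\le j}$ of class $C^r$ in $x$ with $\pi_\ell\ge0$, $\sum_\ell\pi_\ell=1$ and $\operatorname{rank}dg_\ell\le q$. Define
\begin{align*}
F_\ell=\pi_\ell g_\ell,\qquad f=\sum_\ell F_\ell,\qquad N_\ell(x)=\{\ker dg_\ell(x)\}^\perp\subset\R^p .
\end{align*}
Labeled data have conditional density $(F_\ell)_\ell$, and unlabeled data have conditional density $f$. We call $N_\ell(x)$ the \emph{index space} of Cluster $\ell$. Where it has dimension $q$, we can write $g_\ell=G_\ell\circ m_\ell$ locally, and $N_\ell$ is spanned by the gradients of the coordinates of $m_\ell$. For a linear index it is the central subspace of the cluster. The true value is $\theta^\oo$, and primes and superscripts carry over to derived quantities.

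Assumption A1 requires a smooth $\theta^\oo$ with positive weights and distinct index spaces of dimension $q$. Assumption A2 requires the derivatives $\partial^\alpha G^\oo_\ell(m^\oo_\ell(x))$, $|\alpha|\le r$, $\ell\le k$, to be linearly independent for a dense set of $x$. This is the strong identifiability condition of \citet{Chen95} and \citet{HK18}, imposed only on the true, unknown families.

\begin{rem}
Consider a smooth location family common to all clusters, at a point where the $m_\ell(x)$ are distinct. The Fourier transform of a linear relation among the derivatives gives an exponential polynomial that vanishes near the origin, so the relation is trivial. Thus A2 holds when the indices are distinct on a dense set. The same is true after a common monotone transformation of $Y$, and for a common exponential family whose sufficient statistic has a support with nonempty interior. A2 fails for binary responses, and for normal components indexed by both mean and variance.
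\end{rem}

\subsection{Cluster Membership and Exchanges}\label{sec:exch}

An \emph{exchange} on an open set $U$ is a tuple of real $C^r$ functions $h_\ell$ such that
\begin{align}
\sum_{\ell=1}^k\pi^\oo_\ell(x)\,h_\ell\big(m^\oo_\ell(x)\big)=0,\qquad x\in U. \label{exch}
\end{align}
It is nonzero if some $h_\ell\circ m^\oo_\ell$ is not identically zero on $U$. Adding $h_\ell(u)\psi(y)$ to $G^\oo_\ell(y,u)$ moves mass between clusters and leaves $f^\oo$ unchanged. For example, constant weights admit $h_1=1/\pi^\oo_1$, $h_2=-1/\pi^\oo_2$. Assumption A3 states that no open set carries a nonzero exchange.

We call $x$ a \emph{regular point} if the independence in A2 holds at $x$ and, near $x$, there are linear differential operators $D_\ell$ with smooth coefficients such that
\begin{align}
D_\ell\Big(\sum_{j=1}^k\pi^\oo_j\,h_j\circ m^\oo_j\Big)=h_\ell\circ m^\oo_\ell\quad\text{for all }(h_j)\text{ and }\ell. \label{cert}
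\end{align}
Their order is at most the integer $R<r$ of Appendix \ref{app:not}. The regular points form an open set $\X^*$. If $\X^*$ is dense, then A3 holds.

Finally, assumption A4 states that $N^\oo_\ell(x)\cap N^\oo_j(x)=\{0\}$ for $\ell\ne j$. It follows from A1 when $q=1$, and it requires $2q\le p$.

\section{Identification and Comparison with Labeled Data}\label{sec:id}

\subsection{The Set of Equivalent Representations}

\begin{thm}\label{T1}
Assume A1 and A2. Let $\theta'\in\Theta_{k'}$ with $k'\le k$ satisfy $f'=f^\oo$.
\begin{itemize}
\item[(i)] We have $k'=k$. Near each point of a dense open subset of $\X$, after relabeling, $N'_\ell=N^\oo_\ell$ and
\begin{align}
F'_\ell=\pi^\oo_\ell\,(G^\oo_\ell+H_\ell)\circ m^\oo_\ell,\qquad\sum_{\ell=1}^k\pi^\oo_\ell\,H_\ell\circ m^\oo_\ell=0, \label{idset}
\end{align}
for some $\HH$-valued $C^r$ functions $H_\ell$. Conversely, \eqref{idset} defines a local representation of $f^\oo$ whenever the values of all $G^\oo_\ell+H_\ell$ are nonnegative and nonzero.
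\item[(ii)] If A3 holds, then $\theta'=\theta^\oo$ on all of $\X$ after one relabeling.
\item[(iii)] Suppose A3 fails and the clusters overlap, in that all $g^\oo_\ell$ are bounded away from zero on $\X\times E$ for some $E$ with $\nu(E)>0$. Then on some open ball $f^\oo$ has a $k$-cluster representation that is not a relabeling of $\theta^\oo$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:T1}.\end{proof}

Under A1, A2 and overlap, A3 is therefore necessary and sufficient for identification on every connected open subset of $\X$.

\begin{rem}
The proof studies the space of Taylor polynomials of order $a$ of the observable regressions $\E[\psi(Y)|X=x]$. If the independence in A2 holds to all orders at $x$, this space has dimension $ka^q/q!+O(a^{q-1})$ by \eqref{growth}. Its growth then reveals both $q$ and $k$.
\end{rem}

The next result shows that exchanges are exceptional, and gives an exact criterion for logistic membership.

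\begin{thm}\label{T2}
Assume A1 and A2.
\begin{itemize}
\item[(i)] Replace the weights by $\pi_\ell\propto\pi^\oo_\ell\exp(Q_\ell)$, where the $Q_\ell$ are polynomials of degree at most $R$. For Lebesgue-almost all $(Q_1,\dots,Q_k)$, the regular points are dense, and so A3 holds.
\item[(ii)] Under A4, assumption A3 holds if and only if $\X^*$ is dense.
\item[(iii)] If the indices are linear and $\pi^\oo_\ell(x)\propto\exp(\eta_{\ell0}+\eta_\ell^\top x)$, then A3 holds if and only if $\eta_\ell-\eta_j\notin N^\oo_\ell+N^\oo_j$ for all $\ell\ne j$. In that case every point with the independence in A2 is regular.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:T2}.\end{proof}

\subsection{An Inverse Inequality}

For the quantitative results take $\X=(0,1)^p$ and $\Y=[0,1]$ with Lebesgue measure. Let $\K_j\subset\Theta_j$ consist of those $\theta$ for which $g_\ell\ge1/M$, and for which $\pi_\ell(x)$ and $g_\ell(y|x)$ have continuous partial derivatives up to order $s$ bounded by $M$. Assumption B requires $\theta^\oo\in\K_k$, $1/M\le f_X\le M$ and $s\ge s_0$. The constants $s_0$ and $c_0\le s_0/8$ are given in Appendix \ref{app:not} and depend only on $(k,p,q)$. For a compact $\X_0\subset\X$, we measure the distance between labeled distributions by
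\begin{align*}
\varrho(\theta,\theta')=\min_\sigma\Big(\sum_{\ell=1}^k\int_{\X_0}\big|F'_{\sigma(\ell)}(x)-F_\ell(x)\big|^2dx\Big)^{1/2},
\end{align*}
where $\sigma$ ranges over permutations.

\begin{thm}\label{T3}
Assume A1--A3 and B, and let $\X_0\subset\X^*$ be compact. There is $K<\infty$ with the following properties.
\begin{itemize}
\item[(i)] For all $\theta'\in\K_k$, $\ \varrho(\theta^\oo,\theta')\le K\|f'-f^\oo\|^{1-c_0/s}$.
\item[(ii)] If A4 also holds, there is a $C^{s-1}$-neighborhood $\mathcal N$ of $\theta^\oo$ such that
\begin{align}
\varrho(\theta,\theta')\le K\,\|f'-f\|\quad\text{for all }\theta\in\K_k\cap\mathcal N\text{ and }\theta'\in\K_k. \label{lip}
\end{align}
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:T3}.\end{proof}

Theorems \ref{T1}(iii), \ref{T2}(ii) and \ref{T3}(ii) give a dichotomy under A1, A2, A4 and B. Either the clusters are not identified on some open ball, or \eqref{lip} holds on every compact subset of a dense open set. The exponent in \eqref{lip} cannot be improved, since the $L^2(\X_0;\HH)$ norm of $f'-f$ is at most $\sqrt k\,\varrho(\theta,\theta')$.

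\section{Estimation, Optimal Clustering and Cluster Selection}\label{sec:est}

\subsection{Likelihood Estimation and the Number of Clusters}

Let $\{(X_i,Y_i)\}_{i=1}^n$ be an independent sample, and let $\mathcal S_j\subset\K_j$, $j\le\bar k$, be any working models, with $\bar k\ge k$ fixed. Choose $\epsilon_n\to0$ with $n\epsilon_n^2\ge1$ so that each $\mathcal S_j$ contains an $\epsilon_n$-net of at most $\exp(n\epsilon_n^2)$ elements for the distance $\sum_\ell\|F_\ell-F'_\ell\|$. Let $\widehat\theta_j$ maximize $\sum_i\log f(Y_i|X_i)$ over this net, with fitted density $\widehat f_j$. Let $\widehat k$ minimize
\begin{align*}
-\frac1n\sum_{i=1}^n\log\widehat f_j(Y_i|X_i)+j\lambda_n,\qquad\text{where }\lambda_n\to0\text{ and }\lambda_n/\epsilon_n^2\to\infty .
\end{align*}
Write $\widehat\theta=\widehat\theta_k$. The plug-in rule assigns a new observation $(x,y)$ to a cluster that maximizes $\widehat F_\ell(y|x)$.

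\begin{thm}\label{T4}
Assume A1, A2, B and $\theta^\oo\in\mathcal S_k$, and let $\X_0\subset\X^*$ be compact.
\begin{itemize}
\item[(i)] $P(\widehat k=k)\to1$.
\item[(ii)] Under A3, the error probability of the plug-in rule, after relabeling, converges in probability to the Bayes error, and $\varrho(\theta^\oo,\widehat\theta)=O_p(\epsilon_n^{1-c_0/s})$.
\item[(iii)] Under A3 and A4, $\ \sup_{\theta\in\mathcal S_k\cap\mathcal N}\E_\theta[\varrho^2(\theta,\widehat\theta)]=O(\epsilon_n^2)$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix \ref{app:T4}.\end{proof}

We apply this to two models. In both, the unknown functions range over $C^s$ balls on fixed cubes containing their arguments, the densities $G_\ell$ have a fixed positive lower bound, and $M$ is large enough that the model lies in $\K_k$.
\begin{itemize}
\item[M1.] Model \eqref{model} with no further restriction. Set $p_*=p$.
\item[M2.] Affine indices and SDR-based weights $\pi_\ell(A^\top x)$, with $A$ a $p\times d$ matrix of rank $d$ and all coefficients bounded, with or without $G_1=\dots=G_k$. Set $p_*=\max\{d,q+1\}$. For $q=1$ and a common $G$, this is the CID model.
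\end{itemize}

\begin{cor}\label{C1}
Assume A1--A4 and B. Let $\mathcal S_k$ be M1 or M2, let $\theta^\oo$ satisfy its bounds strictly, and let $\X_0\subset\X^*$ be compact with nonempty interior. Then
\begin{align*}
\inf_{\widetilde\theta}\sup_{\theta\in\mathcal S_k\cap\mathcal N}\E_\theta\big[\varrho^2(\theta,\widetilde\theta)\big]\asymp n^{-2s/(2s+p_*)},
\end{align*}
whether the estimators $\widetilde\theta$ use $\{(X_i,Y_i)\}_{i=1}^n$ or $\{(X_i,Y_i,C_i)\}_{i=1}^n$.
\end{cor}
\begin{proof}See Appendix \ref{app:T4}.\end{proof}

\subsection{Inference for Cluster-Specific Functionals}

Fix finitely many bounded functions $\psi_i(y)$, and let $\mu_\theta(x)$ list all $\pi_\ell(x)$ and all $\ip{\psi_i}{g_\ell(x)}=\E[\psi_i(Y)|X=x,C=\ell]$. Consider
\begin{align}
\tau(\theta)=\int\Phi\big(x,\mu_\theta(x),\nabla\mu_\theta(x)\big)\,dx, \label{func}
\end{align}
where $\Phi$ is smooth and vanishes for $x$ outside a compact $\X_0\subset\X^*$. Examples are weighted cluster proportions, cluster means and average derivatives. So are the entries of $\int\zeta\sum_i(\nabla\ip{\psi_i}{g_\ell})^{\otimes2}dx$ and $\int\zeta\sum_\ell(\nabla\pi_\ell)^{\otimes2}dx$ for a smooth weight $\zeta\ge0$ \citep{Sam93}. When these gradients span the relevant subspaces on $\{\zeta>0\}$, the leading eigenvectors give the central subspace of a cluster with a linear index, and the central subspace for membership.

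We correct the plug-in estimator by the smallest weight that controls its bias, following an idea of \citet{JM14} and \citet{HW21}. Take a sample of size $2n$. From the first half compute $\widehat\theta$, its density $\widehat f$, and an estimator $\widehat f_X$ with values in $[1/M,M]$. Let $\mathcal B_n$ consist of the $\theta\in\K_k$ with $\|f-\widehat f\|\le n^{-1/3}\log n$, each labeled so as to minimize $\sum_\ell\|F_\ell-\widehat F_\ell\|$. Let $\widehat\phi$ minimize $\|\phi\|$ subject to $\|\phi\|_\infty\le\log n$ and
\begin{align}
\sup_{\theta\in\mathcal B_n}\Big|\tau(\theta)-\tau(\widehat\theta)-\int\ip{\phi}{f-\widehat f}\,dx\Big|\le\frac1{\sqrt n\log n}, \label{bal}
\end{align}
with $\widehat\phi=0$ if the constraints cannot be met. Define
\begin{align*}
\widehat\tau=\tau(\widehat\theta)+\frac1n\sum_{i=n+1}^{2n}\widehat U_i,\qquad
\widehat U_i=\frac{\widehat\phi(X_i,Y_i)-\ip{\widehat\phi(X_i,\cdot)}{\widehat f(X_i)}}{\widehat f_X(X_i)},
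\end{align*}
and let $\widehat\sigma^2$ be the sample variance of the $\widehat U_i$. The true clusters are labeled to match $\widehat\theta$.

\begin{thm}\label{T5}
Assume A1--A3, B, $\theta^\oo\in\mathcal S_k$, $\epsilon_n=O(n^{-1/3})$ and $\|\widehat f_X-f_X\|=O_p(n^{-1/5})$. For $\tau$ as in \eqref{func},
\begin{align*}
\widehat\tau-\tau(\theta^\oo)=O_p(n^{-1/2}).
\end{align*}
Suppose also that, for each labeling of $\theta^\oo$, some path $\theta_t\in\K_k$ has $\sum_\ell\|F_{t,\ell}-F^\oo_\ell\|=O(t)$ and $|\tau(\theta_t)-\tau(\theta^\oo)|\ge ct$ as $t\downarrow0$, with $c>0$. Then $\sqrt n\{\widehat\tau-\tau(\theta^\oo)\}/\widehat\sigma\stackrel{d}{\longrightarrow}N(0,1)$.
\end{thm}
\begin{proof}See Appendix \ref{app:T5}.\end{proof}

This theorem does not use A4, so the index spaces may intersect. The condition on $\epsilon_n$ holds for M1 and M2, because $s\ge s_0>p$.

\section{Discussion}\label{sec:disc}

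For overlapping clusters, the realized labels cannot all be recovered. A different oracle property is available under our assumptions: the labeled distribution can be learned from unlabeled data at the supervised rate, on compact sets of regular points. The information comes from dimension reduction within clusters together with variation in membership. A common link, additive errors and linear indices are not needed for it.

Several questions remain open. We do not know whether \eqref{lip} holds without A4, where we have only the exponent $1-c_0/s$. The smoothness $s_0$ is surely not minimal. The constant $K$ is not controlled near the boundary of $\X^*$, for example where two components coincide. We do not claim that $\widehat\tau$ is efficient, and practical algorithms with these guarantees are still needed. Finally, when exchanges exist, Theorem \ref{T1}(i) shows what a further restriction, such as a common $G$, has to exclude.

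\appendix
\section{Appendix}

\subsection{Notation}\label{app:not}

Let $J_a=\binom{a+q}{q}$ for $a\ge0$ and $J_a=0$ for $a<0$. The homogeneous polynomials of degree $a$ in $q$ variables have dimension $\dot J_a=J_a-J_{a-1}$, which is nondecreasing in $a$. Since $J_a$ is a polynomial of degree $q<p$ in $a\ge0$, we can fix positive integers $r_1,r_2,R$ with
\begin{align}
&(k+1)J_{r_1-k}>kJ_{r_1}, \label{r1}\\
&kJ_{r_1+r_2}-J_{r_2}<kJ_{r_1+r_2-k+1}, \label{r2}\\
&\tbinom{R+p}{p}>kJ_R,\qquad R\ge k+2kJ_{k-2}. \label{RR}
\end{align}
Set $r=\max\{r_1+r_2,R+k+1\}$, $L=2(R+k)+1$, $c_0=2L+p$ and $s_0=\max\{r+1,8c_0\}$. Constants $K$ may change from line to line.

Local indices are constructed as follows. Suppose $dg$ has constant rank $q'\le q$ near $x_0$. Choose a bounded linear $\Psi:\HH\to\R^{q'}$ with $\Psi\,dg(x_0)$ onto, and complete $\Psi g$ to a chart by linear coordinates $w$. Since $\Psi\,dg$ and $dg$ have the same kernel near $x_0$, $g$ does not depend on $w$ in this chart. Let $m$ consist of $\Psi g$ and $q-q'$ of the coordinates $w$. Then $m$ is a submersion into $\R^q$ and $g=G\circ m$, with $m$ and $G$ as smooth as $g$.

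Given local indices, put $e_{\ell\alpha}=(\partial^\alpha G_\ell)\circ m_\ell$. For a vector field $Z$,
\begin{align}
Ze_{\ell\alpha}=\sum_{i=1}^q(Zm_{\ell i})\,e_{\ell,\alpha+1_i}, \label{chain}
\end{align}
where $1_i$ is the $i$th unit multi-index. Let $T_a(x)$ be the matrix that sends $z=(z_{\ell\alpha})_{\ell\le k,|\alpha|\le a}$, with $z_{\ell\alpha}=\partial^\alpha h_\ell(m_\ell(x))$, to the derivatives of order at most $a$ of $\sum_\ell\pi_\ell\,h_\ell\circ m_\ell$ at $x$. We identify these derivatives with the Taylor polynomial. The entries of $T_a$ are polynomials in the derivatives of order at most $a$ of the $\pi_\ell$ and $m_\ell$. For a subspace $N\subset\R^p$, let $\PP_b(N)$ be the homogeneous polynomials of degree $b$ in $\xi\in\R^p$ that depend only on the projection of $\xi$ onto $N$.

\subsection{Assumptions}

\begin{itemize}
\item[A1.] $\theta^\oo\in\Theta_k$ is $C^\infty$ in $x$. For every $x\in\X$, all $\pi^\oo_\ell(x)>0$, and $N^\oo_1(x),\dots,N^\oo_k(x)$ are distinct and of dimension $q$.
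\item[A2.] For a dense set of $x$, the vectors $e^\oo_{\ell\alpha}(x)$, $\ell\le k$, $|\alpha|\le r$, are linearly independent in $\HH$.
\item[A3.] Equation \eqref{exch} has no nonzero $C^r$ solution on any open subset of $\X$.
\item[A4.] $N^\oo_\ell(x)\cap N^\oo_j(x)=\{0\}$ for all $x\in\X$ and $\ell\ne j$.
\item[B.] $\X=(0,1)^p$, $\Y=[0,1]$, $\nu$ is Lebesgue measure, $1/M\le f_X\le M$, $s\ge s_0$ is an integer, and $\theta^\oo\in\K_k$.
\end{itemize}
The set of points with the independence in A2 is open and does not depend on the choice of local indices.

\subsection{Technical Lemmas}

\begin{lem}\label{L1}
Let $N_1,\dots,N_k$ be distinct $q$-dimensional subspaces of $\R^p$, and let $\Sigma_b=\sum_\ell\PP_b(N_\ell)$.
\begin{itemize}
\item[(i)] $\dim\Sigma_b\ge k\dot J_{b-k+1}$.
\item[(ii)] If $\lambda\notin N_1$, then $\dim\{\Sigma_b+(\lambda^\top\xi)\PP_{b-1}(N_1)\}\ge(k+1)\dot J_{b-k}$.
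\item[(iii)] If $N_\ell\cap N_j=\{0\}$ for all $\ell\ne j$ and $b\ge k-1$, the sum $\Sigma_b$ is direct.
\end{itemize}
\end{lem}
\begin{proof}
Choose $v_{\ell j}$ orthogonal to $N_j$ but not to $N_\ell$, and set $\partial^{(\ell)}=\prod_{j\ne\ell}\partial_{v_{\ell j}}$. This operator kills $\PP_b(N_j)$ for $j\ne\ell$ and maps $\PP_b(N_\ell)$ onto $\PP_{b-k+1}(N_\ell)$. Hence $(\partial^{(1)},\dots,\partial^{(k)})$ maps $\Sigma_b$ onto $\prod_\ell\PP_{b-k+1}(N_\ell)$, which proves (i).

For (ii), choose $v\perp N_1$ with $\lambda^\top v=1$. The operator $\partial^{(1)}\partial_v$ kills $\Sigma_b$ and maps $(\lambda^\top\xi)\PP_{b-1}(N_1)$ onto $\PP_{b-k}(N_1)$. So the dimension is at least $\dim\Sigma_b+\dot J_{b-k}$.

For (iii), let $\sum_\ell h_\ell=0$ with $h_\ell\in\PP_b(N_\ell)$. Then $\prod_{j\ne\ell}\partial_{v_j}h_\ell=0$ for all $v_j\perp N_j$. As $N_\ell\cap N_j=\{0\}$, the projection of $v_j$ onto $N_\ell$ is arbitrary. Thus all derivatives of $h_\ell$ of order $k-1$ vanish, and $h_\ell=0$.
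\end{proof}

Applying (iii) to the entries of lowest order gives, for $\theta^\oo$ under A1 and A4,
\begin{align}
\text{every nonzero }z\in\ker T_a(x)\text{ has a nonzero entry }z_{\ell\alpha}\text{ with }|\alpha|\le k-2. \label{low}
\end{align}

The next two lemmas assume A1 and B and concern a fixed regular point $x_0$. Call $\theta\in\K_k$ \emph{nearby} if it is sufficiently close to $\theta^\oo$ in $C^{s-1}$. Choose $\Psi_\ell$ and linear coordinates $w_\ell$ for $g^\oo_\ell$ at $x_0$, and use the same choices for every nearby $\theta$. Then $m_\ell=\Psi_\ell g_\ell$, and $(m_\ell,w_\ell)$ has an inverse $x_\ell(u,w)$ on a fixed product of balls, whose image contains a fixed small ball $U\ni x_0$. This normalization gives
\begin{align}
\ip{1}{G_\ell(u)}=1,\qquad\Psi_\ell G_\ell(u)=u. \label{gauge}
\end{align}

For nearby $\theta,\theta'$ put $\Delta=f'-f$. A \emph{coefficient} is a fixed smooth real function of $x$ and of finitely many derivatives of $\theta,\theta'$ at $x$. A scalar expression is \emph{admissible} if it is a finite sum of terms $c\ip{\partial^\alpha g'_j}{\partial^\beta\Delta}$, with $c$ a coefficient. An $\HH$-valued expression is admissible if it is a finite sum of terms $c\,\partial^\beta\Delta$ and of admissible scalars multiplied by derivatives of the $g'_j$. Each admissible expression is a linear differential operator applied to $\Delta$.

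\begin{lem}\label{L2}
Let $\theta'$ be nearby. Suppose that $\theta=\theta^\oo$, or that A4 holds and $\theta$ is nearby. Then on $U$,
\begin{align}
F'_\ell-F_\ell=\mathcal L_\ell\Delta,\qquad\ell=1,\dots,k, \label{sep}
\end{align}
where $\mathcal L_\ell\Delta$ is admissible and involves derivatives of $\Delta$, $\theta$ and $\theta'$ of order at most $L$.
\end{lem}
\begin{proof}
Put $a=R+k$. We first find operators $D_\ell$ of order at most $a$ that satisfy \eqref{cert} for $\theta$. For $\theta=\theta^\oo$ they are given. Under A4, \eqref{cert} shows that any $z\in\ker T^\oo_a(x_0)$ has zero entries up to order $k$, so $z=0$ by \eqref{low}. Hence $T_a$ is injective on $U$ for nearby $\theta$, and rows of $(T_a^\top T_a)^{-1}T_a^\top$ give the $D_\ell$. In both cases $D_\ell f=g_\ell$.

Write $\equiv$ for equality up to an admissible expression. This relation is preserved by differentiation, by multiplication by coefficients, and by pairing with the $e'_{j\alpha}$. By the Leibniz rule,
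\begin{align}
g_\ell=D_\ell f'-D_\ell\Delta\equiv\sum_{j=1}^k\sum_{|\alpha|\le a}c_{\ell j\alpha}\,e'_{j\alpha} \label{exp}
\end{align}
for some coefficients $c_{\ell j\alpha}$. Since $a+1\le r$ and $\theta'$ is nearby, the $e'_{j\alpha}$ with $|\alpha|\le a+1$ are independent on $U$. Their dual basis is obtained by inverting their Gram matrix.

Fix $j\ne\ell$. As $N^\oo_\ell(x_0)\ne N^\oo_j(x_0)$, one of the coordinate fields $Z=\partial/\partial w_{\ell i}$ of the chart $(m_\ell,w_\ell)$ has $Zm'_j\ne0$ on $U$, while $Zg_\ell=0$. Put $c^{(b)}(\xi)=\sum_{|\alpha|=b}c_{\ell j\alpha}\xi^\alpha$ for $\xi\in\R^q$, with $c^{(a+1)}=0$. Apply $Z$ to \eqref{exp}, use \eqref{chain}, and pair with the dual basis. The terms belonging to Cluster $j$ give
\begin{align}
(\xi^\top Zm'_j)\,c^{(b)}+Zc^{(b+1)}\equiv0,\qquad b=a,a-1,\dots,0. \label{tri}
\end{align}
Multiplication by a nonzero linear form is injective on polynomials, with a left inverse that depends smoothly on the form. Descending induction on $b$ gives $c^{(b)}\equiv0$ for all $b$. Therefore $g_\ell\equiv\sum_\alpha c_{\ell\ell\alpha}e'_{\ell\alpha}$.

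Let $\Lambda_\ell(x)$ be the finite-rank operator, built from the dual basis, that fixes the $e'_{\ell\alpha}$ and kills the $e'_{j\alpha}$ for $j\ne\ell$. Then $\Lambda_\ell f'=F'_\ell$ and $\Lambda_\ell f\equiv F_\ell$. Hence $F'_\ell-F_\ell\equiv\Lambda_\ell\Delta\equiv0$. We started from derivatives of order $a$ and differentiated $a+1$ times, so no order exceeds $2a+1=L$.
\end{proof}

Identity \eqref{sep} is exact, but it loses $L$ derivatives. Averaging along the level sets of the indices recovers them.

\begin{lem}\label{L3}
Under A4 there are a neighborhood $U_0$ of $x_0$ and $K<\infty$ such that
$\sum_\ell\|F'_\ell-F_\ell\|_{L^2(U_0;\HH)}\le K\|\Delta\|$ for all nearby $\theta,\theta'$.
\end{lem}
\begin{proof}
\emph{Step 1: decomposition.} Let $H_\ell=G'_\ell-G_\ell$ and $\Gamma_\ell=\int_0^1dG'_\ell\big(m_\ell+t(m'_\ell-m_\ell)\big)dt$. Then
\begin{align}
F'_\ell-F_\ell=v_\ell+\pi_\ell\,H_\ell\circ m_\ell,\qquad v_\ell=(\pi'_\ell-\pi_\ell)g'_\ell+\pi_\ell\Gamma_\ell(m'_\ell-m_\ell). \label{dec}
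\end{align}
The vector $v_\ell(x)$ lies in the space $V_\ell(x)$ spanned by $g'_\ell(x)$ and the $q$ columns of $\Gamma_\ell(x)$. At $\theta=\theta'=\theta^\oo$ these spanning vectors are the $e^\oo_{\ell\alpha}$, $|\alpha|\le1$. So for nearby parameters all $k(q+1)$ of them are uniformly independent on $U$.

Let $\HH_\ell=\{h\in\HH:\ip1h=0,\ \Psi_\ell h=0\}$. By \eqref{gauge}, $H_\ell(u)\in\HH_\ell$. Also $h\mapsto(\ip1h,\Psi_\ell h)$ sends $g'_\ell$ to $(1,m'_\ell)$ and $\Gamma_\ell\xi$ to $(0,\xi)$, so $\HH=V_\ell(x)\oplus\HH_\ell$. Let $P_\ell(x)$ be the projection onto $\HH_\ell$ along $V_\ell(x)$. By \eqref{dec} and Lemma \ref{L2},
\begin{align*}
H_\ell\circ m_\ell=\pi_\ell^{-1}P_\ell\mathcal L_\ell\Delta .
\end{align*}
Let $\kappa(u)$ be operator-valued and supported in a fixed small ball around $m^\oo_\ell(x_0)$. Multiply $\kappa H_\ell$ by a fixed smooth probability density in $w$ with small support, and change variables from $(u,w)$ to $x$. This writes $\int\kappa H_\ell\,du$ as the integral of $H_\ell\circ m_\ell$ against a kernel compactly supported in $U$. At most $L$ integrations by parts give
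\begin{align}
\Big|\int\kappa(u)H_\ell(u)\,du\Big|\le K\|\kappa\|_{C^L}\|\Delta\|. \label{weak}
\end{align}
The constant is uniform, because only derivatives of $\theta,\theta'$ of order at most $2L<s$ occur.

\emph{Step 2: averaging.} Let $\Pi(x)$ be the orthogonal projection onto $(\sum_jV_j(x))^\perp$. Summing \eqref{dec} gives $\Pi\Delta=\sum_j\pi_j\Pi\,H_j\circ m_j$. Fix $\ell$ and a smooth probability density $\zeta(w)$ with small support around $w_\ell(x_0)$. Evaluate at $x=x_\ell(u,w)$, for $u$ near $u_0=m^\oo_\ell(x_0)$, and integrate:
\begin{align}
\mathcal A(u)H_\ell(u)=\int\zeta\,\Pi\Delta\,dw-\sum_{j\ne\ell}\int\zeta\,\pi_j\Pi\,H_j\big(m_j(x_\ell(u,w))\big)\,dw,\qquad
\mathcal A(u)=\int\zeta\,\pi_\ell\Pi\,dw. \label{avg}
\end{align}
By A4, the map $w\mapsto m_j(x_\ell(u,w))$ is a submersion. Use it as the first $q$ coordinates on the support of $\zeta$, and integrate out the others. The $j$th term of the sum becomes $\int\kappa_j(u,u')H_j(u')\,du'$. Here $\kappa_j(u,\cdot)$ is uniformly bounded in $C^L$, and it is supported in the ball required for \eqref{weak} if the support of $\zeta$ is small. Hence
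\begin{align}
|\mathcal A(u)H_\ell(u)|\le\int\zeta(w)\,|\Delta(x_\ell(u,w))|\,dw+K\|\Delta\|. \label{avg2}
\end{align}

\emph{Step 3: $\mathcal A(u)$ is bounded below on $\HH_\ell$.} First take $u=u_0$ and $\theta=\theta'=\theta^\oo$. The operator $\mathcal A$ is positive semidefinite, and equals a positive multiple of the identity minus a compact operator. Suppose $h\in\HH_\ell$ and $\ip{h}{\mathcal Ah}=0$. Then $\Pi h=0$ on an open piece of the level set $\{m_\ell=u_0\}$. On that piece $h=\sum_j\sum_{|\alpha|\le1}c_{j\alpha}e_{j\alpha}$ with smooth $c_{j\alpha}$. For $j\ne\ell$, the field $Z$ of Lemma \ref{L2} is tangent to the level set and kills the constant $h$. So \eqref{tri} holds with equality for $b=1,0$, and $c_{j\alpha}=0$. Thus $h\in V_\ell\cap\HH_\ell=\{0\}$. By the Fredholm alternative for the compression of $\mathcal A$ to $\HH_\ell$, we have $\ip{h}{\mathcal Ah}\ge c|h|^2$ on $\HH_\ell$ for some $c>0$. As $\mathcal A$ is norm continuous in $(u,\theta,\theta')$, the bound holds with $c/2$ for $u$ in a fixed ball $B_\ell\ni u_0$ and all nearby $\theta,\theta'$.

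\emph{Step 4: conclusion.} Squaring \eqref{avg2} and integrating over $B_\ell$ gives $\|H_\ell\|_{L^2(B_\ell;\HH)}\le K\|\Delta\|$. Choose $U_0\subset U$ with $m_\ell(U_0)\subset B_\ell$ for all $\ell$ and all nearby $\theta$. Then $\|H_\ell\circ m_\ell\|_{L^2(U_0;\HH)}\le K\|\Delta\|$. Finally, $\sum_\ell v_\ell=\Delta-\sum_\ell\pi_\ell H_\ell\circ m_\ell$, and the uniform independence of the $V_\ell$ gives $|v_\ell|\le K(|\Delta|+\sum_j|H_j\circ m_j|)$ pointwise. The lemma follows from \eqref{dec}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{app:T1}

We omit the superscript on $\theta^\oo$. For $a\le r$, let $W_a(x)$ be the space of Taylor polynomials of order $a$ at $x$ of the functions $\ip{\psi}{f(\cdot)}$, $\psi\in\HH$. It depends only on $f$, and its dimension is that of $\operatorname{span}\{\partial^\beta f(x):|\beta|\le a\}$. Since $\ip\psi f=\sum_\ell\pi_\ell\ip{\psi}{G_\ell}\circ m_\ell$, we have $W_a\subset\operatorname{range}T_a$. Equality holds where the $e_{\ell\alpha}$, $|\alpha|\le a$, are independent, because the numbers $\ip{\psi}{e_{\ell\alpha}}$ are then arbitrary. The same statements hold for $\theta'$.

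\subsubsection*{(Dimension of $W_a$)}
Let $I_b$ be the space of degree-$b$ parts of those elements of $W_a$ that have no terms of lower degree. Then $\dim W_a=\sum_{b\le a}\dim I_b$. Let $x$ have the independence in A2. Taking $h_\ell$ homogeneous of degree $b$ about $m_\ell(x)$ shows that $I_b\supset\PP_b(N_\ell(x))$ for each $\ell$. Lemma \ref{L1}(i) gives
\begin{align}
kJ_{a-k+1}\le\dim W_a(x)\le kJ_a. \label{growth}
\end{align}

\subsubsection*{(The competing representation is nondegenerate)}
If $k'<k$, add clusters of weight zero to $\theta'$. Every open set contains a ball on which the independence in A2 holds, each $dg'_j$ has constant rank, and each $\pi'_j$ is either positive or identically zero. In the latter case replace $g'_j$ by a constant density. Shrink the ball so that local indices exist and the span of $\{e'_{j\alpha}:j\le k,|\alpha|\le r_1\}$ has constant dimension. We claim that these vectors are independent.

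If not, there is a local relation $\sum c_{j\alpha}e'_{j\alpha}=0$ with $C^{r-r_1}$ coefficients that are not all zero. Choose $j$ for which some $c_{j\alpha}$ is not identically zero. Let $b$ be the largest such $|\alpha|$, and choose $x$ where $c^{(b)}(\xi)=\sum_{|\alpha|=b}c_{j\alpha}(x)\xi^\alpha$ is nonzero. Choose vectors $v_1,\dots,v_q$ that $dm'_j(x)$ maps to the standard basis of $\R^q$.

For a polynomial $Q$ of degree at most $r_2$, apply $Q(\partial_{v_1},\dots,\partial_{v_q})$ to the relation at $x$ and expand by \eqref{chain}. The result is a relation among the $e'_{i\alpha}(x)$, $|\alpha|\le r_1+r_2$, whose coefficient vector is linear in $Q$. Its highest-order part in Cluster $j$ is the product of $c^{(b)}$ and the highest-degree part of $Q$. This is nonzero if $Q\ne0$, so we obtain $J_{r_2}$ independent relations. Hence $\dim W_{r_1+r_2}(x)\le kJ_{r_1+r_2}-J_{r_2}$, contrary to \eqref{r2} and \eqref{growth}. The claim follows.

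In particular no $g'_j$ is constant on the ball. So all $k$ weights $\pi'_j$ are positive, and $k'=k$. Moreover each $N'_j$ has dimension $q$, and $W_{r_1}=\operatorname{range}T'_{r_1}$.

\subsubsection*{(Matching the clusters)}
Fix $x$ in the ball and take $a=r_1$. We now also have $I_b\supset\PP_b(N'_j(x))$. If $N'_j(x)$ differed from every $N_\ell(x)$, Lemma \ref{L1}(i) for $k+1$ subspaces would give
\begin{align}
\dim W_{r_1}(x)\ge(k+1)J_{r_1-k}>kJ_{r_1}, \label{toobig}
\end{align}
contrary to \eqref{growth}. By continuity and A1, $N'_j=N_{\sigma(j)}$ throughout the ball for a fixed map $\sigma$. After shrinking the ball we may take $m'_j=m_{\sigma(j)}$.

Put $\ell=\sigma(j)$ and $\rho_j=\pi'_j/\pi_\ell$. The space $W_{r_1}(x)$ contains the Taylor polynomials of $\pi'_j\,h\circ m_\ell$ and $\pi_\ell\,h\circ m_\ell$ for all $h$, and so those of $\pi_\ell\{\rho_j-\rho_j(x)\}\,h\circ m_\ell$. Therefore $I_b\supset(\nabla\rho_j(x)^\top\xi)\PP_{b-1}(N_\ell(x))$. If $\nabla\rho_j(x)\notin N_\ell(x)$, Lemma \ref{L1}(ii) gives \eqref{toobig} again. So $\rho_j$ is locally a function of $m_\ell$, and $F'_j$ is $\pi_\ell$ times a function of $m_\ell$.

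If $\sigma$ were not onto, this form of $f'$ would give $\dim W_{r_1}\le(k-1)J_{r_1}$. But \eqref{growth} and \eqref{r1} give $\dim W_{r_1}>k^2J_{r_1}/(k+1)>(k-1)J_{r_1}$. Thus $\sigma$ is a permutation, and \eqref{idset} follows from $f'=f$. For the converse, take $\pi'_\ell=\ip{1}{F'_\ell}$ and $g'_\ell=F'_\ell/\pi'_\ell$, which is a function of $m_\ell$. This proves (i).

\subsubsection*{(Parts (ii) and (iii))}
For each $\psi\in\HH$, the functions $\ip{\psi}{H_\ell}$ form an exchange, so A3 forces $H_\ell=0$. Hence the unordered collections $\{(F'_j,dF'_j)(x)\}_j$ and $\{(F_\ell,dF_\ell)(x)\}_\ell$ agree on a dense set, and by continuity everywhere. The pair $(F_\ell,dF_\ell)(x)$ determines $N_\ell(x)$, so these $k$ pairs are distinct at every $x$. The matching permutation is therefore locally constant, and it is constant because $\X$ is connected. This proves (ii).

For (iii), take a nonzero exchange, and a point with the independence in A2 at which some $h_\ell\circ m_\ell\ne0$. On a small ball around it, use $H_\ell(u)=\varepsilon h_\ell(u)1_E$ in \eqref{idset}. For small $\varepsilon>0$ this is a representation with $F'\ne F$. It is not a relabeling, since at that point the $F_\ell$ are distinct and each $F'_\ell$ is close to $F_\ell$. \qed

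\subsection{Proof of Theorem \ref{T2}}\label{app:T2}

(i) Put $\omega_\ell=\pi^\oo_\ell\exp(Q_\ell)$. Normalizing the weights does not change $\ker T_R$. Fix $x$. The map from $(Q_\ell)$ to the Taylor polynomials of order $R$ of $(\omega_\ell)$ at $x$ is a diffeomorphism onto an open set of dimension $k\binom{R+p}{p}$. Suppose some $z\in\ker T_R(x)$ has $z_{\ell0}\ne0$, and realize $z$ by polynomials $h_j$. Then, to order $R$ at $x$,
\begin{align*}
\omega_\ell=-\sum_{j\ne\ell}\omega_j\,\frac{h_j\circ m_j}{h_\ell\circ m_\ell}.
\end{align*}
So the Taylor polynomials of $(\omega_j)$ lie in the image of a smooth map of $(k-1)\binom{R+p}{p}+kJ_R$ variables. By \eqref{RR} this image is a null set.

Hence, for almost every $(Q_\ell)$, the entries $z_{\ell0}$ vanish on $\ker T_R(x)$ for all $x$ in a countable dense set. On the dense open set where $T_R$ has locally constant rank, its kernel and its Moore--Penrose inverse $T_R^+$ vary smoothly. There the $z_{\ell0}$ vanish on the kernel by continuity, and so $z_{\ell0}=(T_R^+T_Rz)_{\ell0}$ for all $z$. This is \eqref{cert}. Since A2 does not involve the weights, the regular points are dense.

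(ii) Density of $\X^*$ implies A3 by \eqref{cert}. For the converse it suffices to show that $T_R$ is injective on a dense set, since its left inverse then gives \eqref{cert}. Suppose instead that $\ker T_R\ne0$ on an open set. Shrink this set so that all $T_a$, $a\le R$, have constant rank. By \eqref{low}, truncation $\ker T_{a+1}\to\ker T_a$ is injective for $a\ge k-2$. So $\dim\ker T_a$, $k-1\le a\le R$, is a nonincreasing sequence in $\{1,\dots,kJ_{k-2}\}$. By \eqref{RR} it has three equal consecutive terms, say at $a,a+1,a+2$. Truncation identifies these three kernel bundles.

We use the prolongation argument of \citet{Sp69}. For an array of smooth functions $z=(z_{\ell\alpha})_{|\alpha|\le b+1}$, define
\begin{align*}
(S_iz)_{\ell\alpha}=\partial_iz_{\ell\alpha}-\sum_{c=1}^q(\partial_im_{\ell c})\,z_{\ell,\alpha+1_c},\qquad|\alpha|\le b .
\end{align*}
Direct differentiation shows that $S_iS_j=S_jS_i$, that $S_i$ commutes with truncation, and that
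\begin{align*}
\partial_i(T_bz)_\beta=(T_{b+1}z)_{\beta+1_i}+(T_bS_iz)_\beta,\qquad|\beta|\le b .
\end{align*}
Thus $S_i$ maps sections of $\ker T_{b+1}$ to sections of $\ker T_b$. The $S_i$ satisfy the Leibniz rule, so under the identification above they define a connection, which is flat because they commute. By the Frobenius theorem there is a nonzero local section $z$ of $\ker T_{a+1}$ with $S_iz=0$ for all $i$. These equations imply that locally $z_{\ell0}=h_\ell\circ m_\ell$ and $z_{\ell\alpha}=(\partial^\alpha h_\ell)\circ m_\ell$ for smooth $h_\ell$. So $(h_\ell)$ is a nonzero exchange, contrary to A3.

(iii) If $\eta_\ell+v_\ell=\eta_j+v_j$ with $v_\ell\in N^\oo_\ell$ and $v_j\in N^\oo_j$, then $\exp(v_\ell^\top x-\eta_{\ell0})$ and $-\exp(v_j^\top x-\eta_{j0})$ give a nonzero exchange. Otherwise fix $\ell$, and for each $j\ne\ell$ choose $v_j\perp N^\oo_\ell+N^\oo_j$ with $v_j^\top(\eta_\ell-\eta_j)=1$. The operator $\prod_{j\ne\ell}(\partial_{v_j}-v_j^\top\eta_j)$ kills $\exp(\eta_j^\top x)\,h_j\circ m_j$ for $j\ne\ell$ and fixes $\exp(\eta_\ell^\top x)\,h_\ell\circ m_\ell$. Multiplying before and after by suitable smooth positive functions gives \eqref{cert} on all of $\X$, with order $k-1\le R$. \qed

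\subsection{Proof of Theorem \ref{T3}}\label{app:T3}

By the Arzel\`a--Ascoli theorem, every sequence in $\K_j$ has a subsequence that converges in $C^{s-1}$. The limit lies in $\Theta_j$, because the rank condition is closed and $s-1\ge r$. Theorem \ref{T1} therefore gives
\begin{align}
&\inf_{\theta'\in\K_j}\|f'-f^\oo\|>0\ \text{ for }j<k,\text{ under A1 and A2}; \label{under}\\
&\theta'\in\K_k,\ \|f'-f^\oo\|\to0\ \Longrightarrow\ \theta'\to\theta^\oo\text{ in }C^{s-1}\text{ after relabeling, under A1--A3}. \label{cons}
\end{align}
Cover $\X_0$ by finitely many of the neighborhoods in Lemma \ref{L2} or Lemma \ref{L3}. By \eqref{cons} there is $\delta>0$ such that $\|f'-f^\oo\|<\delta$ makes one relabeling of $\theta'$ nearby for all of them. Choose $\mathcal N$ so that its members in $\K_k$ are nearby and satisfy $\|f-f^\oo\|<\delta/2$. If $\|f'-f^\oo\|\ge\delta$, both assertions hold because $\varrho$ is bounded. Otherwise (ii) follows from Lemma \ref{L3}.

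For (i), compare $\Delta$ with its Taylor polynomial on cubes of side $h\le1$. This gives $\|\Delta\|_{C^{2L}}\le K(h^{-2L-p/2}\|\Delta\|+h^{s-2L})$, where the norm is that of $\HH$-valued functions of $x$. Optimizing over $h$ yields
\begin{align}
\|\Delta\|_{C^{2L}}\le K\|\Delta\|^{(s-2L)/(s+p/2)}\le K\|\Delta\|^{1-c_0/s}. \label{interp}
\end{align}
Lemma \ref{L2} with $\theta=\theta^\oo$ now gives (i). \qed

\subsection{Proofs of Theorem \ref{T4} and Corollary \ref{C1}}\label{app:T4}

Let the data come from $\theta\in\mathcal S_k$. For $\theta'$ in one of the nets, put $Z'=\log(f/f')(Y|X)$, and let $\bar Z'$ be its sample mean. All densities lie in $[1/M,M]$. So $Z'$ is bounded, and both $\E Z'$ and $\E Z'^2$ are within constant factors of $\|f'-f\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
\begin{align}
|\bar Z'-\E Z'|\le\tfrac12\E Z'+K(\epsilon_n^2+t/n)\quad\text{for all }\theta'\text{ in all the nets}. \label{bern}
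\end{align}
The $k$th net contains a point with $\E Z'\le K\epsilon_n^2$, and $\widehat\theta$ minimizes $\bar Z'$ over that net. Integrating over $t$ gives
\begin{align}
\sup_{\theta\in\mathcal S_k}\E_\theta\|\widehat f-f\|^2\le K\epsilon_n^2. \label{rate}
\end{align}

Take $\theta=\theta^\oo$. By \eqref{bern}, the minimum of $\bar Z'$ over the $j$th net is at least $-O_p(\epsilon_n^2)$ for every $j$, and at most $O_p(\epsilon_n^2)$ for $j=k$. For $j<k$ it exceeds a positive constant with probability tending to one, by \eqref{under}. The conditions on $\lambda_n$ give (i). The rates in (ii) and (iii) follow from \eqref{rate} and Theorem \ref{T3}. If the Bayes rule selects $\ell$ at $(x,y)$ and the plug-in rule selects $j\ne\ell$, then $F^\oo_\ell-F^\oo_j\le|F^\oo_\ell-\widehat F_\ell|+|\widehat F_j-F^\oo_j|$ at that point. So the excess error is at most $M\sum_\ell\|\widehat F_\ell-F^\oo_\ell\|$, which is $o_p(1)$ by \eqref{cons}. This proves Theorem \ref{T4}.

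For the corollary, a $C^s$ ball on a cube of dimension $b$ has uniform metric entropy $O(\epsilon^{-b/s})$ \citep[Theorem 2.7.1]{VW96}. The unknown functions in M1 and M2 have at most $p_*$ arguments; for M1 this uses $q+1\le p$. Each $F_\ell$ depends on these functions and on the coefficients in a Lipschitz way. We can therefore take $\epsilon_n\asymp n^{-s/(2s+p_*)}$, and Theorem \ref{T4}(iii) gives the upper bound without labels.

For the lower bound with labels, we perturb an unknown function that has $p_*$ arguments. Place $\asymp h^{-p_*}$ disjoint smooth bumps of width $h$ and height $ch^s$, with arbitrary signs, in a small cube of argument values attained on the interior of $\X_0$. If the function is a weight, add the bumps to $\pi_1$ and subtract them from $\pi_2$. If it is $G_1$, or the common $G$, use bumps that integrate to zero in $y$. For small $c$ and $h$, all these parameters lie in $\mathcal S_k\cap\mathcal N$, and the identity permutation attains $\varrho$ between any two of them. Their squared distance is at least a constant times $h^{2s+p_*}$ times the number of differing signs. Changing one sign gives a Kullback--Leibler divergence of $O(nh^{2s+p_*})$ between the labeled samples. With $h=n^{-1/(2s+p_*)}$, Assouad's lemma \citep[Theorem 2.12]{Tsy09} gives a lower bound of order $h^{2s}$. Since an estimator may ignore the labels, both minimax risks have this order. \qed

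\subsection{Proof of Theorem \ref{T5}}\label{app:T5}

\subsubsection*{(Expansion in the observed density)}
We show that there is a bounded $\phi^\oo$ such that, for all nearby $\theta'$ and $\Delta=f'-f^\oo$,
\begin{align}
\Big|\tau(\theta')-\tau(\theta^\oo)-\int\ip{\phi^\oo}{\Delta}\,dx\Big|\le K\|\Delta\|^{7/4}. \label{vm}
\end{align}
A partition of unity extends \eqref{sep}, with $\theta=\theta^\oo$, to a neighborhood of $\X_0$. Differentiate it at most $L$ times. Since the $\pi^\oo_\ell$ are bounded below on $\X_0$, the derivatives of order at most $L$ of $F'-F^\oo$ and of $\theta'-\theta^\oo$ are $O(\|\Delta\|_{C^{2L}})$ there. Let $\mathcal L^\oo_\ell$ be the operator $\mathcal L_\ell$ evaluated at $\theta'=\theta^\oo$. As $\mathcal L_\ell$ depends smoothly on the derivatives of $\theta'$,
\begin{align*}
F'_\ell-F^\oo_\ell=\mathcal L^\oo_\ell\Delta+O\big(\|\Delta\|_{C^{2L}}^2\big)\quad\text{uniformly on }\X_0 .
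\end{align*}
The vector $\mu_\theta$ is a smooth function of the $\ip{1}{F_\ell}$ and $\ip{\psi_i}{F_\ell}$. A Taylor expansion of $\Phi$ and one integration by parts give
\begin{align*}
\tau(\theta')-\tau(\theta^\oo)=\sum_\ell\int\ip{\chi_\ell}{F'_\ell-F^\oo_\ell}\,dx+O\big(\|\Delta\|^2_{C^{2L}}\big).
\end{align*}
Here $\chi_\ell$ is smooth, is supported in $\X_0$, and takes values in the span of $1$ and the $\psi_i$. Put $\phi^\oo=\sum_\ell(\mathcal L^\oo_\ell)^*\chi_\ell$, using formal adjoints. By admissibility, $\phi^\oo$ is a combination of $1$, the $\psi_i$ and derivatives of the $g^\oo_j$ of order at most $2L$, with bounded coefficients. So it is bounded. Now \eqref{vm} follows from \eqref{interp} and $c_0/s\le1/8$.

\subsubsection*{(Rate and asymptotic normality)}
By \eqref{rate} and \eqref{cons}, with probability tending to one, $\theta^\oo\in\mathcal B_n$ and all members of $\mathcal B_n$ are nearby. Subtract \eqref{vm} at $\widehat\theta$ from \eqref{vm} at $\theta\in\mathcal B_n$. Since $(n^{-1/3}\log n)^{7/4}=o(n^{-1/2}/\log n)$, the function $\phi^\oo$ meets both constraints for large $n$. Hence $\widehat\phi$ satisfies \eqref{bal} and $\|\widehat\phi\|\le\|\phi^\oo\|$.

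Condition on the first half of the sample. The $\widehat U_i$ are independent and identically distributed, are bounded by $K\log n$, and have variance $\sigma_n^2\le K$. Their mean is
\begin{align*}
\int\frac{f_X}{\widehat f_X}\ip{\widehat\phi}{f^\oo-\widehat f}\,dx
=\int\ip{\widehat\phi}{f^\oo-\widehat f}\,dx+O_p\big(n^{-1/5-1/3}\log n\big)
=\tau(\theta^\oo)-\tau(\widehat\theta)+o_p(n^{-1/2}).
\end{align*}
Chebyshev's inequality gives the $\sqrt n$ rate.

Under the path condition, take $t=n^{-1/2}$. With probability tending to one, $\theta_t\in\mathcal B_n$. Applying \eqref{bal} at $\theta_t$ and at $\theta^\oo$ gives $|\int\ip{\widehat\phi}{f_t-f^\oo}dx|\ge ct/2$ for large $n$. Since $\ip{1}{f_t(x)-f^\oo(x)}=0$, we may subtract any function of $x$ from $\widehat\phi$ in this integral. The Cauchy--Schwarz inequality then bounds it by $K\sigma_n\|f_t-f^\oo\|\le K\sigma_nt$. So $\sigma_n$ is bounded away from zero. As $|\widehat U_i|\le K\log n$, Lyapunov's condition holds conditionally and $\widehat\sigma/\sigma_n\to1$ in probability. The normal limit follows. \qed

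\end{document}
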